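# The Price of Universal Bias Reduction for Smooth Additive Functions in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf x_j=\boldsymbol\theta+\boldsymbol\varepsilon_j$, $j=1,\dots,n$, be observations of $\boldsymbol\theta\in\mathbb R^d$ whose $nd$ noise entries are i.i.d. from an unknown centered law. We determine, jointly in $n$ and $d$, how well $f(\boldsymbol\theta)=\sum_i f_i(\theta_i)$ can be estimated. If each $f_i$ has smoothness $s$ and the characteristic function of the noise decays like $|u|^{-\beta}$ with $\beta\ge2$, the minimax error is of order $\sqrt{d/n}+dR_*^{-s}$, where

$$R_*=\max\Big\{\sqrt{n\log d},\ \min\big\{(dn^{5/2})^{\frac1{4\beta}},\,(dn^{7/2})^{\frac1{4\beta+1}}\big\}\Big\}.$$

Our bounds match up to constants, except near one phase boundary, where they match up to an arbitrarily small power of $n$. A single estimator, given only a bound on the noise variance, attains the upper bound for every $s$ and $\beta$. For $d=n^\alpha$ and every $\alpha>0$, we obtain the exact smoothness threshold for asymptotically normal estimation at the parametric rate.

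**Keywords:** bias reduction, unknown noise, additive model, minimax rate, information percolation

## 1. Introduction

Consider $n$ noisy copies

$$\mathbf x_j=\boldsymbol\theta+\boldsymbol\varepsilon_j,\qquad j=1,\dots,n,\tag{1.1}$$

of an unknown vector $\boldsymbol\theta\in\mathbb R^d$. Given smooth functions $f_1,\dots,f_d$, the goal is to estimate

$$f(\boldsymbol\theta)=\sum_{i=1}^d f_i(\theta_i).\tag{1.2}$$

The biases of the $d$ plug-in terms add up while their fluctuations average out, so bias dominates when $d$ is large. In the Fourier domain, removing it means dividing by the characteristic function of the noise. If this can be done up to frequency $R$, a function of smoothness $s$ is left with bias $dR^{-s}$.

Zhou, Li and Zhang (2023) sought a *universal* method, one that does not use the noise law. Their estimator takes $R\asymp\sqrt n$ and has bias $O(dn^{-(s\wedge2)/2})$. Their normal limit requires $d=n^\alpha$ with $\alpha<1$ and $s>1+\alpha$. They regard the saturation at $s=2$ as a price of universality, leave open whether $s>1+\alpha$ is essential, and ask for a data-driven cut-off.

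One question lies behind all three points. *When the noise law must be learned from the same data, up to which frequency can the bias be removed?* We answer it when the coordinates share one noise law, as they do when a single instrument or privacy mechanism produces the data. For noise whose characteristic function decays like $|u|^{-\beta}$, the answer is $R_*=R_0\vee(R_1\wedge R_2)$, where

$$R_0=\sqrt{n\log d},\qquad R_1=(dn^{5/2})^{\frac1{4\beta}},\qquad R_2=(dn^{7/2})^{\frac1{4\beta+1}}.\tag{1.3}$$

**Related works:** The Fourier approach goes back to Kolmogorov (1950) and was developed for Gaussian noise by Zhou and Li (2019). The scale $R_0$ is familiar from the estimation of nonsmooth functionals under Gaussian noise (Cai and Low, 2011). Zhou, Li and Zhang (2021) extended such rates to wider classes of noise by degenerate U-statistics. Related expansions appear in Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). These methods do not learn the high frequencies of the noise.

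The literature on repeated measurements does learn them, starting from the identity of Kotlarski (1967). Li and Vuong (1998), Comte and Kappus (2015) and Kurisu and Otsu (2022) give upper bounds for density deconvolution. Delaigle, Hall and Meister (2008) show, for symmetric errors, that the known-error rate is retained when the target is smooth enough, and note that it is lost for rough targets. Capitao-Miniconi, Gassiat and Lehéricy (2024) obtain logarithmic minimax rates without decay assumptions. These works concern a bounded number of replicates. We know of no minimax result for an unknown common noise law that tracks both $n$ and $d$.

**Major contributions:** We prove upper and lower bounds of order $\sqrt{d/n}+dR_*^{-s}$. The estimator uses neither $s$ nor $\beta$, and it has no cut-off to tune. For $d=n^\alpha$, the parametric rate $\sqrt{d/n}$ is attained, with a normal limit, above a smoothness threshold $s_*(\alpha)$. It is unattainable below that threshold.

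| Range of $\alpha$ | $R_*$ | $s_*(\alpha)$ |
|---|---|---|
| $\alpha\le2\beta-\frac52$ | $R_0$ | $1+\alpha$ |
| $2\beta-\frac52<\alpha\le4\beta-\frac52$ | $R_1$ | $\frac{4\beta(1+\alpha)}{2\alpha+5}$ |
| $\alpha>4\beta-\frac52$ | $R_2$ | $\frac{(4\beta+1)(1+\alpha)}{2\alpha+7}$ |

The middle regime has no counterpart for bounded $n$. There the phase of the characteristic function can be recovered by a spectral method below $R_1$, and a percolation argument shows that it is lost above $R_1$.

The table shows that the threshold $1+\alpha$ is essential throughout the range $\alpha<1$, while the saturation at $s=2$ is avoidable for i.i.d. noise. It also exhibits a real price of universality: for *known* Laplace noise, the threshold falls below $1+\alpha$ as soon as $\alpha>1/2$ (Remark 7).

**Roadmap:** Section 2 states the assumptions and Section 3 constructs the estimator. Section 4 bounds its error, Section 5 gives the lower bound, and Section 6 establishes asymptotic normality. The lemmas are proved in Section 8.

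## 2. Preliminaries

**Notation:** We write $\mathrm i=\sqrt{-1}$. The $i$-th rows of the $d\times n$ data and noise matrices are $x_i$ and $\epsilon_i$, and a bar over a row or block denotes its average. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L_p$ norm of a random variable. The constants $c,C$ and those in $\lesssim,\asymp$ never depend on $n$, $d$, $f$ or $\boldsymbol\theta$. Throughout, $n\ge3$ and $d\ge6$.

### 2.1. Assumptions on noise

**Assumption 1** *The noise entries are i.i.d. with law $Q$, mean zero and variance $\sigma^2\le1$.*

**Assumption 2** *For some $\beta\ge2$ and $L\ge1$, the characteristic function $\phi$ of $Q$ satisfies $L^{-1}\le(1+|u|)^\beta|\phi(u)|\le L$ for all $u\in\mathbb R$.*

Let $\mathcal Q_\beta(L)$ be the class of laws satisfying both. This is the usual class of ordinary smooth errors. Up to scale, it contains the Laplace law when $\beta=2$, and the centered gamma law of shape $\beta$. No symmetry or higher moment is required.

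Zhou, Li and Zhang (2023) also allow dependent coordinates with different laws. Our lower bound applies to that larger model, while our upper bounds use the common law.

### 2.2. The function class

We use their class, with radius one. For $s>0$, we write $f\in\mathcal F_d^s$ if every $f_i$ is real and

$$f_i(t)=\int\tilde f_i(\zeta)e^{\mathrm i\zeta t}d\zeta,\qquad\int|\tilde f_i(\zeta)|(1\vee|\zeta|^s)\,d\zeta\le1.\tag{2.1}$$

## 3. Construction of the estimator

By (2.1), it suffices to build for each $\zeta$ a statistic $T_\zeta(x_i)$ that is nearly unbiased for $e^{\mathrm i\zeta\theta_i}$. Split the rows into two halves. The statistic applied to each half is trained on the other, which is divided into three batches of at least $\lfloor d/6\rfloor$ rows. We define $T_\zeta$ for $\zeta\ge0$ and put $T_{-\zeta}=\overline{T_\zeta}$. Let

$$m=\lfloor n/3\rfloor,\qquad w=\lceil\sqrt m\rceil,\qquad\zeta_0=\tfrac14\sqrt{n\log(n\wedge d)},\qquad\iota=\frac1m\sqrt{\frac wd}.$$

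Note that $m\le w^2\le3m\le n$.

**Low frequencies.** For $|v|\le1$ we have $|\phi(v)-1|\le1/2$ and $|\phi'(v)|\le|v|$. Hence $\Lambda=\log\phi$ is defined there and $|\Lambda'(v)|\le2|v|$. Three entries $x,x',x''$ of one row satisfy the following form of Kotlarski's identity:

$$\mathbb E\big[\mathrm i(x-x'')(e^{\mathrm iv(x-x')}-1)\big]=\Lambda'(v)|\phi(v)|^2,\qquad\mathbb E\cos\big(v(x-x')\big)=|\phi(v)|^2\ge\tfrac14.\tag{3.1}$$

Take $m$ disjoint triples from each row of the first batch, and let $A_1(v),A_2(v)$ be the empirical versions of these two expectations. Let $\hat\Lambda'(v)$ be the projection of $A_1(v)/(A_2(v)\vee\frac14)$ onto the disc $\{|z|\le2|v|\}$, and let $\hat\Lambda(v)=\int_0^v\hat\Lambda'$. Then $|\Lambda(v)|\vee|\hat\Lambda(v)|\le v^2$. For a row $x$, define

$$T_\zeta(x)=\exp\{\mathrm i\zeta\bar x-n\hat\Lambda(\zeta/n)\},\qquad0\le\zeta\le\zeta_0.\tag{3.2}$$

**High frequencies.** Far out, a single value of $|\phi|^2$ may be too small to detect. We therefore estimate $\phi$ on whole windows of $w$ frequencies. Put

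$$W_0=\{0\},\qquad W_k=\{l/20:\ l\in\mathbb Z,\ kw\le l<(k+1)w\}\quad(k\ge1).$$

Let $\Phi_k=(\phi(u))_{u\in W_k}$ and $b_k=\|\Phi_k\|$. Split a row into disjoint blocks $J_1,J_2,J_3$ of size $m$, and set

$$\hat\phi_r(u)=\frac1m\sum_{j\in J_r}e^{\mathrm iux_j}\quad(r=1,2),\qquad S(v)=\exp\{\mathrm iv\bar x_{J_3}-m\hat\Lambda(v/m)\}.$$

For $l\in\{k-1,k\}$, define the matrix

$$M_{kl}(u,u')=\hat\phi_1(u)\,\overline{\hat\phi_2(u')}\,S(u'-u),\qquad u\in W_k,\ u'\in W_l.\tag{3.3}$$

It is unchanged by a shift of the row, and its mean is close to $\Phi_k\Phi_l^*$. Let $M^{(2)}_{kl}$ and $M^{(3)}_{kl}$ be its averages over the second and third batches.

Let $a_0=1$. For $k\ge1$, let $a_k$ be a leading left singular vector of $M^{(2)}_{kk}$, of unit length, and let $\hat b_k^2=\|M^{(2)}_{kk}\|\vee\iota$. The vector $a_k$ estimates the direction of $\Phi_k$ only up to a phase. We recover the missing scalar $\kappa_k=a_k^*\Phi_k$ by a telescoping product that starts from $\kappa_0=1$:

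$$\hat\kappa_K=\prod_{k=1}^K\frac{a_k^*M^{(3)}_{k,k-1}a_{k-1}}{a_{k-1}^*M^{(3)}_{k-1,k-1}a_{k-1}}.\tag{3.4}$$

We set $\hat\kappa_K=0$ if a denominator vanishes. For $\zeta>\zeta_0$, let $K=\lfloor20\zeta/w\rfloor\ge1$ and

$$T_\zeta(x)=\frac1{\hat\kappa_K}\sum_{u\in W_K}\overline{a_K(u)}\,\hat\phi_1(u)\,S(\zeta-u)\quad\text{if }|\hat\kappa_K|\ge\hat b_K/8,\tag{3.5}$$

with $T_\zeta=0$ otherwise.

**The estimator.** Let $\Pi$ be the projection onto $[-\Gamma,\Gamma]$, where $\Gamma=\sum_i\int_{|\zeta|>\zeta_0}|\tilde f_i(\zeta)|d\zeta$. Define

$$\hat f=\sum_{i=1}^d\int_{|\zeta|\le\zeta_0}\tilde f_i(\zeta)T_\zeta(x_i)\,d\zeta+\Pi\Big(\sum_{i=1}^d\int_{|\zeta|>\zeta_0}\tilde f_i(\zeta)T_\zeta(x_i)\,d\zeta\Big).\tag{3.6}$$

**Remark 1** *For $w=1$, (3.4) is a discrete form of Kotlarski's formula and of the phase recursion of Knox and Thompson (1974). Eigenvector methods for banded rank-one matrices are also used in phase retrieval (Iwen et al., 2020). One may set $T_\zeta=0$ for $|\zeta|>nd$ without affecting any bound below. Training then needs only polynomially many singular value decompositions of size $w$.*

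## 4. Bias reduction

We now bound the total error of $\hat f$, bias and variance together.

**Theorem 2** *Let $s>0$, $f\in\mathcal F_d^s$ and $\boldsymbol\theta\in\mathbb R^d$.*

*(a) Under Assumption 1, with $C$ depending only on $s$,*
$$\|\hat f-f(\boldsymbol\theta)\|_2\le C\Big(\sqrt{d/n}+d\,\big(n\log(n\wedge d)\big)^{-s/2}\Big).$$

*(b) Under Assumptions 1–2, with $C$ depending only on $s,\beta,L$,*
$$\|\hat f-f(\boldsymbol\theta)\|_2\le C\Big(\sqrt{d/n}+dR_*^{-s}\Big).$$

**Remark 3** *The same estimator appears in both parts. It has the guarantee (a) for every law of variance at most one, and improves automatically when the noise permits. The radius $R_1$ is where the rank-one signal in $M^{(2)}_{kk}$ sinks below the operator norm of its error. The radius $R_2$ is where the errors accumulated along (3.4) reach order one.*

**Proof of Theorem 2.** By construction, $T_\zeta(x_i)=e^{\mathrm i\zeta\theta_i}T_\zeta(\epsilon_i)$. For a fresh noise row $\epsilon$, let $\mu_\zeta$ be the mean of $T_\zeta(\epsilon)$ given the training half. Define

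$$\mathcal E(\zeta)^2=\mathbb E|\mu_\zeta-1|^2+d^{-1}\mathbb E|T_\zeta(\epsilon)-\mu_\zeta|^2,$$

taking the larger value over the two halves. For any set $\Omega$ of frequencies,

$$\Big\|\sum_i\int_\Omega\tilde f_i(\zeta)e^{\mathrm i\zeta\theta_i}\big(T_\zeta(\epsilon_i)-1\big)d\zeta\Big\|_2\lesssim d\sup_{\zeta\in\Omega}\frac{\mathcal E(\zeta)}{1\vee|\zeta|^s}.\tag{4.1}$$

To see this, treat each half separately. The terms involving $\mu_\zeta-1$ are bounded by Minkowski's inequality and (2.1). The terms involving $T_\zeta-\mu_\zeta$ are conditionally independent and centered, so their squared norms add, and each is again bounded by Minkowski's inequality.

The low frequencies are handled by the following lemma.

**Lemma 4** *Under Assumption 1, there is a nondecreasing function $r_Q\le4$ with $r_Q(0+)=0$ such that, for $0\le v\le1$ and $|\zeta|\le\zeta_0$,*

$$\Big\|\sup_{|u|\le v}|\hat\Lambda(u)-\Lambda(u)|\Big\|_2\lesssim\frac{v\,r_Q(v)}{\sqrt{nd}},\qquad\mathcal E(\zeta)^2\lesssim\frac{\zeta^2e^{4\zeta^2/n}}{nd}.$$

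The logarithm of $\zeta^{2-2s}e^{4\zeta^2/n}$ is convex in $\log\zeta$. Evaluating at the endpoints gives, for $1\le A\le\zeta_0$,

$$\sup_{A\le|\zeta|\le\zeta_0}\frac{\mathcal E(\zeta)^2}{|\zeta|^{2s}}\lesssim\frac{A^{2-2s}e^{4A^2/n}}{nd}+\frac{(n\wedge d)^{1/2}}{n^sd}.\tag{4.2}$$

The last term is at most $1/(nd)$ if $s\ge3/2$, and at most $(\sqrt n\,d^{1/6})^{-2s}$ otherwise. So the first sum in (3.6) has error $\lesssim\sqrt{d/n}+d(\sqrt n\,d^{1/6})^{-s}$. This suffices for both parts, because $\zeta_0\vee R_*\lesssim\sqrt n\,d^{1/6}$.

The high-frequency part of $f(\boldsymbol\theta)$ lies in $[-\Gamma,\Gamma]$. Hence the error $\mathrm{Err}_{\rm high}$ of the second term in (3.6) satisfies

$$|\mathrm{Err}_{\rm high}|\le2\Gamma\le2d\zeta_0^{-s}.\tag{4.3}$$

This proves (a). For (b), we show that

$$\|\mathrm{Err}_{\rm high}\|_2\lesssim dR_*^{-s}+\sqrt d\,n^{-5/4}.\tag{4.4}$$

If $R_*=R_0$, then $\sqrt{n\log d}\ge d^{1/(4\beta+1)}$, so $\log d\lesssim\log n$ and $R_*\lesssim\zeta_0$. In this case (4.3) gives (4.4). Otherwise $R_*=R_1\wedge R_2>\sqrt n$, which forces $d>n^{2\beta-5/2}\ge w^3$. The next lemma then applies.

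**Lemma 5** *Under Assumptions 1–2, if $d\ge w^3$ and $\zeta>\zeta_0$, then*

$$\mathcal E(\zeta)^2\lesssim1\wedge\big\{(\zeta/R_1)^{4\beta}+(\zeta/R_2)^{4\beta+1}\big\}.$$

For $R\ge1$ and $a>0$, the ratio $\{1\wedge(\zeta/R)^a\}/(1\vee\zeta^{2s})$ is at most $R^{-2s}+R^{-a}$. The projection $\Pi$ cannot increase the error, so (4.1) gives (4.4). ■

## 5. Minimax lower bound

We next show that no estimator can work beyond the frequency $R_*$.

**Theorem 6** *Let $\beta\ge2$, $s>0$, $\tau\in(0,1]$ and $L\ge L_0(\beta)$. Put $R=R_*$ if $|\log d/\log n-(2\beta-\frac52)|\ge\tau$, and $R=n^\tau R_*$ otherwise. There are $c,d_0>0$, depending only on $\beta,s,\tau$, with the following property. For all $n\ge3$ and $d\ge d_0$, some $f\in\mathcal F_d^s$ satisfies*

$$\inf_{\check f}\ \sup_{Q\in\mathcal Q_\beta(L),\ \boldsymbol\theta\in\mathbb R^d}\mathbb P\Big(|\check f-f(\boldsymbol\theta)|\ge c\big(\sqrt{d/n}+dR^{-s}\big)\Big)\ge\frac14,$$

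*where the infimum is over all estimators.*

**Remark 7** *The laws that produce the term $dR^{-s}$ have finite moments of all orders, and these moments are the same for all of them. Knowing every moment of the noise would therefore not remove this term.*

*Knowing the law does help. Use $\Lambda$, $\Phi_K/b_K$ and $b_K$ in place of $\hat\Lambda$, $a_K$ and $\hat\kappa_K$, and drop the condition in (3.5). Then $T_\zeta$ is unbiased and, by (8.2) below, $\mathcal E(\zeta)^2\lesssim\zeta^{2\beta}/(dn^{3/2})$ for $\zeta>\zeta_0$. Cutting off at $(dn^{3/2})^{1/(2\beta)}$ gives error $\lesssim\sqrt{d/n}+d(dn^{3/2})^{-s/(2\beta)}$ when $s\ge3/2$. For Laplace noise and $d=n^\alpha$ with $\alpha>1/2$, the parametric rate is thus reached at $s=4(1+\alpha)/(2\alpha+3)<1+\alpha$.*

**Proof of Theorem 6.** It suffices to obtain each of the two terms for some $f$.

For $\sqrt{d/n}$, take $\phi(u)=(1+u^2/\beta)^{-\beta/2}$. This law has a Laplace convolution factor, so shifting it by $t$ costs $O(t^2)$ in Kullback–Leibler divergence. Let all $f_i$ equal a fixed band-limited function with nonzero derivative at $0$. Le Cam's two-point method, with $\boldsymbol\theta=0$ and $\boldsymbol\theta=c(nd)^{-1/2}(1,\dots,1)$, gives the claim.

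For the second term, put

$$B=\lceil4\beta/\tau\rceil,\qquad\delta=\frac1{192B(4\beta+1)},\qquad U=\lceil C_1R\rceil,\qquad D=\lfloor\delta U\rfloor.$$

The constants $C_1$ and $d_0$ will be large, and the constants $C$ below do not depend on them. We have

$$U\ge C_1\sqrt{n\log d},\qquad U\ge C_1d^{1/(4\beta+1)}.\tag{5.1}$$

*Step 1: a family of noise laws.* Let $Z=\xi+\xi'$, where $\xi\sim\mathcal N(0,1)$ and $\xi'$ is independent of $\xi$. Choose $\xi'$ to have an even $C^\infty$ characteristic function that is positive on $(-1,1)$ and zero elsewhere. A normalized self-convolution of a bump function will do. Let $\gamma$ be the density of $Z$ plus an independent uniform variable on $[-\pi,\pi]$. Its characteristic function $\hat\gamma$ is again even, smooth, positive on $(-1,1)$ and zero elsewhere.

Put $c_0^\circ=1$ and $c_k^\circ=\mathrm i^k|k|^{-\beta}/10$ for $k\ne0$. Call a sequence $(c_k)_{k\in\mathbb Z}$ *admissible* if

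- $c_{-k}=\overline{c_k}$ and $|c_k|=|c_k^\circ|$ for all $k$;
- $c_k=c_k^\circ$ for $|k|\le D$;
- the angle between $c_k$ and $c_{k+1}$ is at most $2\pi/3$ for all $k$.

On the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized Lebesgue measure, define the densities

$$p(y)=\sum_{|k|\le D}c_k^\circ e^{-\mathrm iky},\qquad q(y)=1+\sum_{|k|>D}c_ke^{-\mathrm iky}.$$

Both are at least $1/2$. The noise has density $\gamma(p+q)/2$ on $\mathbb R$, so

$$\phi(u)=\hat\gamma(u)+\frac12\sum_{k\ne0}c_k\hat\gamma(u-k).$$

At each $u$, at most two consecutive terms are nonzero. The angle condition therefore gives $|\phi(u)|\asymp(1+|u|)^{-\beta}$, with constants depending only on $\beta$. All derivatives of $\phi$ and $\hat\gamma$ agree at $0$, so these laws are centered and share all moments. Dividing the data by their common standard deviation puts them in $\mathcal Q_\beta(L_0)$ and changes the norm (2.1) by a constant factor. We work on the original scale.

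*Step 2: a testing problem.* Let $H=(\varsigma,q)$ be random, where $\varsigma$ is a fair sign. The law of $q$ given $\varsigma$ is chosen in Steps 5 and 6. Given $H$, draw the $\theta_i$ independently from the density $\gamma g$, where $g(t)=1+\frac\varsigma2\cos(Ut)$.

Take $f_i(t)=cU^{-s}\gamma(t)\cos(Ut)$, which satisfies (2.1) for small $c$. The Fourier transform of $\gamma^2$ vanishes outside $[-2,2]$, so

$$\mathbb E[f(\boldsymbol\theta)\mid H]=\varsigma\,\frac{cd}{4U^s}\int\gamma^2,\qquad\operatorname{Var}(f(\boldsymbol\theta)\mid H)\lesssim dU^{-2s}.$$

It suffices to prove that the mutual information satisfies

$$I(\varsigma;\text{data})\le1/32.\tag{5.2}$$

Indeed, Pinsker's inequality then puts the two conditional laws of the data within total variation $1/4$. The sign of any estimator differs from $\varsigma$ with probability at least $3/8$. By Chebyshev's inequality, $\varsigma f(\boldsymbol\theta)\gtrsim dU^{-s}$ with probability at least $7/8$ when $d\ge d_0$. The theorem follows.

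*Step 3: reduction to the circle.* Given $H$, generate independently $\vartheta\sim g$, $\eta_j\sim q$ and $\eta_j'\sim p$ on $\mathbb T$, and copies $Z_j=\xi_j+\xi_j'$ of $Z$ for $0\le j\le n$. Let $\bar\xi$ be the average of $\xi_0,\dots,\xi_n$. Consider the observation $O=(z,y,y')$ given, modulo $2\pi$, by

$$z=\vartheta+\bar\xi,\qquad y_j=\vartheta+\eta_j,\qquad y_j'=\vartheta+\eta_j'\qquad(1\le j\le n).$$

We claim that a data row can be simulated from $O$ without knowing $H$. Write $[y]_t$ for the representative of $y\in\mathbb T$ in $[t-\pi,t+\pi)$. Let $\eta_j^*$ be $\eta_j$ or $\eta_j'$ according to a fair coin. Then $\theta=[\vartheta]_{-Z_0}$ and the variables $[\eta_j^*]_{Z_j}$ are independent, with densities $\gamma g$ and $\gamma(p+q)/2$. Moreover,

$$\theta+[\eta_j^*]_{Z_j}=[\vartheta+\eta_j^*]_{\theta+Z_j},\qquad\theta+Z_j=[z+Z_j-\bar\xi]_{Z_j-Z_0}.$$

The right sides involve only $O$, the coins and the vector $(Z_j-\bar\xi)_j$, which is independent of $(H,O)$. This proves the claim. It remains to bound $I(\varsigma;O_1,\dots,O_d)$ for conditionally independent copies of $O$.

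*Step 4: an orthogonal expansion.* Let $P_0$ denote the law when $g=q=1$. Under $P_0$, the $y_j$ are i.i.d. uniform and independent of $(\vartheta,z,y')$. Let $h$ be the posterior density of $\vartheta$ given $(z,y')$ under $P_0$. For $v\in\mathbb Z$, put

$$\hat h(v)=\int_{\mathbb T}h(t)e^{\mathrm ivt}dt,\qquad\rho(v)=\mathbb E_0|\hat h(v)|^2.$$

The law of $h$ is invariant under rotations, so $\mathbb E_0\hat h(v)\overline{\hat h(v')}=0$ for $v\ne v'$.

**Lemma 8** *We have $\sum_v\rho(v)\le C\sqrt n$ and $\sum_vv^2\rho(v)\le Cn^{3/2}$. If $C_1$ is large, then $\rho(v)\le d^{-2}$ whenever $|v|\ge U/(16B)$.*

An *index* is a tuple $e=(\ell,k_1,\dots,k_n)$ with $\ell\in\{-1,0,1\}$ and each $k_j$ either zero or of modulus greater than $D$. Its *order* is the number of nonzero $k_j$, and its *offset* is $v_e=\sum_jk_j-\ell U$. Call it *long* if $|v_e|\ge U/(16B)$. The likelihood ratio of $O$ with respect to $P_0$ is

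$$\mathcal L_H=\int_{\mathbb T}h(t)g(t)\prod_jq(y_j-t)\,dt=\sum_e\Big(\frac\varsigma4\Big)^{|\ell|}\hat h(v_e)\prod_jc_{k_j}e^{-\mathrm ik_jy_j}.\tag{5.3}$$

The terms are orthogonal in $L_2(P_0)$. Their squared norms, which we call weights, are

$$\omega_e=16^{-|\ell|}\rho(v_e)\prod_j|c_{k_j}|^2.$$

For $|k|>D$ we have $|c_k|^2\le CU^{-2\beta}$, and these numbers sum to at most $CU^{1-2\beta}$. By Lemma 8, the long indices have total weight at most $2d^{-2}(1+CU^{1-2\beta})^n$. The indices of order $r\ge1$ have total weight at most $Cn^{3/2}U^{-2\beta}(CnU^{1-2\beta})^{r-1}$, as one sees by summing $\rho$ over the last nonzero entry. For large $C_1$ and $d_0$, therefore,

$$\sum_{e\text{ long}}\omega_e\le\frac C{d^2},\qquad\sum_{\text{order}\ge3}\omega_e\le Cn^{7/2}U^{2-6\beta},\qquad\sum_{e\ne0}\omega_e\le\frac1{16}.\tag{5.4}$$

The next lemma compares $O$ with an erasure channel. It adapts the information-percolation method of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020).

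**Lemma 9** *Suppose $\mathcal L_H=\Psi+\sum_a\varsigma_a(H)\Psi_a$, where $\varsigma_a(H)\in\{\pm1\}$, the functions $\Psi,\Psi_a$ do not depend on $H$, and the $\Psi_a$ are orthogonal in $L_2(P_0)$ with $\sum_a\|\Psi_a\|_2^2\le1/16$. Given $H$, let $E_1,\dots,E_d$ be independent draws, each equal to $(a,\varsigma_a(H))$ with probability $16\|\Psi_a\|_2^2$ and empty otherwise. Then*

$$I(\varsigma;O_1,\dots,O_d)\le I(\varsigma;E_1,\dots,E_d)+C/d.$$

*Step 5: a slow twist of the phase, when $R_2\le R_1$.* Let $\psi$ be the odd continuous function that vanishes on $[-U/4,U/4]$, is linear on $[U/4,3U/4]$, and satisfies $\psi(u+U)=\psi(u)+\pi$. Its Lipschitz constant is $2\pi/U$. Take $c_k=c_k^\circ$ if $\varsigma=1$, and $c_k=c_k^\circ e^{\mathrm i\psi(k)}$ if $\varsigma=-1$. Both sequences are admissible once $U\ge12$.

Changing $\varsigma$ from $1$ to $-1$ multiplies term $e$ of (5.3) by $\exp\{\mathrm i(\sum_j\psi(k_j)-\pi\ell)\}$. Suppose $e$ is not long. If its order is $0$ or $1$, this factor equals one. If its order is $2$, with nonzero entries $k,k'$, then

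$$|\psi(k)+\psi(k')-\pi\ell|=|\psi(k)-\psi(k-v_e)|\le2\pi|v_e|/U.$$

By Lemma 8 and (5.4), the two likelihood ratios satisfy

$$\|\mathcal L_+-\mathcal L_-\|_2^2\le\frac C{d^2}+Cn^2U^{1-4\beta}\sum_v\frac{v^2\rho(v)}{U^2}+Cn^{7/2}U^{2-6\beta}\le\frac C{d^2}+\frac{Cn^{7/2}}{U^{4\beta+1}}.$$

Apply Lemma 9 with the single term $\Psi_1=(\mathcal L_+-\mathcal L_-)/2$. Some draw is nonempty with probability at most $C/d+C(R_2/U)^{4\beta+1}\le C/d+C/C_1$. This proves (5.2).

*Step 6: random signs, when $R_1<R_2$.* Take $c_k=\varsigma_{|k|}c_k^\circ$ for $|k|>D$, where $\varsigma$ and all the $\varsigma_k$ are independent fair signs. Consecutive coefficients remain perpendicular, so every such sequence is admissible. Lemma 9 applies to the nonzero indices in (5.3), with

$$\varsigma_e=\varsigma^\ell\prod_{j:\,k_j\ne0}\varsigma_{|k_j|}.$$

Many of these products may be revealed. The following lemma shows that together they still say nothing about $\varsigma$.

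**Lemma 10** *With probability at least $1-C/d-C/C_1$, there is an odd map $\chi:\{k\in\mathbb Z:|k|>D\}\to\mathbb Z$ such that every drawn index satisfies $\sum_{j:\,k_j\ne0}\chi(k_j)=\ell$.*

The drawn indices are independent of $H$. When $\chi$ exists, the substitution $\varsigma\mapsto-\varsigma$, $\varsigma_k\mapsto(-1)^{\chi(k)}\varsigma_k$ preserves the prior and every revealed product. So $\varsigma$ is still a fair sign given the draws. Thus $I(\varsigma;E_1,\dots,E_d)\le C/d+C/C_1$, and (5.2) follows. ■

## 6. Asymptotic normality

Let $d\asymp n^\alpha$ with $\alpha>0$. Comparing $dR_*^{-s}$ with $\sqrt{d/n}$ gives the threshold

$$s_*(\alpha)=(1+\alpha)\min\Big\{1,\ \max\Big(\frac{4\beta}{2\alpha+5},\frac{4\beta+1}{2\alpha+7}\Big)\Big\}.$$

**Theorem 11** *Fix a law $Q$ satisfying Assumption 1 with $\sigma>0$. Let $f\in\mathcal F_d^s$ and $\|\nabla f(\boldsymbol\theta)\|\asymp\sqrt d$. Suppose either that $s\ge1+\alpha$, or that Assumption 2 holds and $s>s_*(\alpha)$. Then*

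$$\frac{\sqrt n\,(\hat f-f(\boldsymbol\theta))}{\sigma\|\nabla f(\boldsymbol\theta)\|}\Rightarrow\mathcal N(0,1)\qquad\text{as }n\to\infty.$$

*Conversely, let $s<s_*(\alpha)$ and $L\ge L_0(\beta)$. Then there are $f\in\mathcal F_d^s$ for which no estimator has error $O_P(\sqrt{d/n})$ uniformly over $\boldsymbol\theta$ and $Q\in\mathcal Q_\beta(L)$.*

**Remark 12** *Taking $\beta$ large shows that, under Assumption 1 alone, $s\ge1+\alpha$ is necessary and sufficient for the parametric rate, for every $\alpha>0$.*

*For $s>1$, the converse persists under the condition on the gradient. Replace $f_i$ in Step 2 by $(f_i+c\gamma)/2$. The added part is band-limited, hence estimable at rate $\sqrt{d/n}$ by Theorem 2(a). It makes $\|\nabla f(\boldsymbol\theta)\|\asymp\sqrt d$ with prior probability tending to one.*

**Proof of Theorem 11.** The converse is Theorem 6 with $\tau$ small.

For the direct part, both hypotheses imply $s\ge1+(\alpha\wedge1)$. Since $|f_i'|\le1$, Lindeberg's theorem gives the stated limit for the linear term $\sum_if_i'(\theta_i)\bar\epsilon_i$. We show that $\hat f-f(\boldsymbol\theta)$ differs from this term by $o(\sqrt{d/n})$ in $L_2$.

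By (4.3) or (4.4), $\mathrm{Err}_{\rm high}$ is of this order. So is the contribution of $|\zeta|>\zeta_0$ to the linear term, whose norm is at most $\zeta_0^{1-s}\sqrt{d/n}$.

What remains is the left side of (4.1) with $\Omega=[-\zeta_0,\zeta_0]$ and with $T_\zeta(\epsilon)$ replaced by $T_\zeta^\circ=T_\zeta(\epsilon)-\mathrm i\zeta\bar\epsilon$. The corresponding quantity $\mathcal E^\circ$ is at most $\mathcal E+|\zeta|/\sqrt{nd}$, so it also obeys (4.2). The last term of (4.2) is now $o(1/(nd))$.

Fix $A\ge1$. Uniformly in $|\zeta|\le A$, Lemma 4 gives $\|\mu_\zeta-1\|_2=o((nd)^{-1/2})$. Also,

$$\|T_\zeta^\circ-1\|_2\le O(1/n)+\big\|A|\bar\epsilon|\,(2\wedge A|\bar\epsilon|)\big\|_2=o(n^{-1/2}),$$

because $n\bar\epsilon^2$ is uniformly integrable. Hence the remainder has norm at most $(CA^{1-s}+o(1))\sqrt{d/n}$. Let $A\to\infty$. ■

## 7. Conclusion

With a common but unknown ordinary smooth noise law, bias can be removed up to the frequency $R_*$ and essentially no further. One estimator reaches this limit without knowing the decay of the noise.

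We have not treated $\beta<2$, or determined the exact subpolynomial factor near $d=n^{2\beta-5/2}$. We also do not claim that the variance in Theorem 11 is optimal for non-Gaussian noise, where learning the score function may reduce it by a constant factor.

## 8. Proofs of Key Lemmas

### 8.1. Proof of Lemma 4

By (3.1), and since projection onto a disc is a contraction,

$$|\hat\Lambda'(v)-\Lambda'(v)|\le4|A_1(v)-\mathbb EA_1(v)|+8|v|\,|A_2(v)-\mathbb EA_2(v)|.$$

The averages use $\asymp nd$ independent triples. Hence the $L_2$ norm of the left side is $\lesssim r_Q(|v|)/\sqrt{nd}$, where

$$r_Q(v)=v+\big\|(x-x'')(2\wedge v|x-x'|)\big\|_2.$$

On $[0,1]$ this function is nondecreasing and at most $4$. It tends to zero at $0$ by dominated convergence. Integrating in $v$ gives the first claim.

Next, $\mu_\zeta=e^z$ with $z=n(\Lambda-\hat\Lambda)(\zeta/n)$ and $|z|\le2\zeta^2/n$. Thus $|\mu_\zeta-1|\le|z|e^{2\zeta^2/n}$, and $\|z\|_2\lesssim|\zeta|/\sqrt{nd}$ by the first claim. The conditional variance of $T_\zeta(\epsilon)$ is at most $e^{2\zeta^2/n}\zeta^2/n$. The second claim follows. ■

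### 8.2. Proof of Lemma 5

By shift invariance we may evaluate everything on noise rows. Write $\mathbb E'$ for expectation given the first batch.

We have $\zeta\asymp Kw$ and $b_k^2\asymp w(kw)^{-2\beta}$ for $k\ge1$. So $b_k\gtrsim b_K$ for $0\le k\le K$, and $mb_k^2\lesssim k^{-2\beta}$ for $k\ge1$. Put $\nu=(dm^2b_K^4)^{-1}$. Then

$$\frac{\iota^2}{b_K^4}=w\nu\asymp\Big(\frac\zeta{R_1}\Big)^{4\beta},\qquad K\nu\asymp\Big(\frac\zeta{R_2}\Big)^{4\beta+1},\qquad\frac Kd+\frac1{dmb_K^2}\lesssim\nu.\tag{8.1}$$

We must show that $\mathcal E(\zeta)^2\lesssim1\wedge(w+K)\nu$.

Every argument of $S$ satisfies $|v|\le w/10$. In this range $|S(v)|\le2$ and $\mathbb E'S(v)=\exp\{m(\Lambda-\hat\Lambda)(v/m)\}$. Let $\Delta$ be the supremum of $|\mathbb E'S(v)-1|$ over the range. Then $\Delta\le1/8$ surely, and $\mathbb E\Delta^2\lesssim1/d$ by Lemma 4. By independence of the three blocks,

$$\|\mathbb E'M_{kl}-\Phi_k\Phi_l^*\|_F\le\Delta b_kb_l.$$

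Write $\hat\phi_r=\phi+\xi_r$. For any finitely supported vector $c$ on $\mathbb Z/20$, the Schur test gives

$$\mathbb E\Big|\sum_uc(u)\xi_r(u)\Big|^2\le\frac{\|c\|^2}m\sum_{l\in\mathbb Z}|\phi(l/20)|\lesssim\frac{\|c\|^2}m.\tag{8.2}$$

*Step 1: the spectral error.* Let $N_k=\|M^{(2)}_{kk}-\mathbb E'M_{kk}\|$ and $p=4w$. We claim that

$$\|N_k\|_p\lesssim\iota\qquad(k\ge1).\tag{8.3}$$

We use Rosenthal's inequality in the form of Pinelis (1994, Theorem 4.1). For independent centered $Y_i$ and $p\ge2$, with an absolute constant $C$,

$$\Big\|\sum_iY_i\Big\|_p\le C\sqrt p\,\Big(\sum_i\mathbb E|Y_i|^2\Big)^{1/2}+Cp\,\big\|\max_i|Y_i|\big\|_p.$$

Let $h_t$ be the supremum of $\|\sum_uc(u)\hat\phi_1(u)\|_t$ over unit vectors $c$ on $W_k$. Each of the $m$ averaged variables is bounded by $\sqrt w$. So (8.2) and Rosenthal's inequality give

$$h_2\lesssim m^{-1/2},\qquad h_p\lesssim b_k+\sqrt{p/m}+p\sqrt w/m\lesssim\sqrt{w/m}.$$

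For unit vectors $a,a'$, we can write $Y=a^*M_{kk}a'=\hat\phi_1^{\,T}G\,\overline{\hat\phi_2}$. Given the first batch, $G$ depends only on block $J_3$, and $\|G\|_F\le2$. Condition on $G$ and $\hat\phi_2$, and then apply Minkowski's inequality in $L_{t/2}$ to the squared entries of $G\overline{\hat\phi_2}$. This gives $\|Y\|_t\le2h_t^2$ for $t\ge2$.

By Rosenthal's inequality again, the centered batch average of $Y$ has $L_p$ norm

$$\lesssim\frac1m\sqrt{\frac pd}+\frac{p\,d^{1/p}}d\cdot\frac wm\lesssim\iota\big(1+w^{3/2}d^{1/p-1/2}\big)\lesssim\iota,$$

because $d\ge w^3$. The unit sphere of $\mathbb C^w$ has a $1/4$-net of at most $9^{2w}$ points, and the operator norm is at most twice the maximum over pairs of net points. Since $(9^{4w})^{1/p}=9$, (8.3) follows.

*Step 2: a bound valid at all frequencies.* Put $V=b_K^2/\hat b_K^2$. From $\hat b_K^2\ge\frac78b_K^2-N_K$ and $\hat b_K^2\ge\iota$ we get $V\le\frac87(1+N_K/\iota)$. Hence $\mathbb EV\lesssim1$.

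Given the training half, the sum in (3.5) has mean within $\Delta b_K$ of $\kappa_K$. By (8.2), its second moment is $\lesssim1/m$. Therefore

$$|\mu_\zeta|^2\lesssim V,\qquad\frac1d\,\mathbb E|T_\zeta|^2\lesssim\mathbb E\frac1{dm\hat b_K^2}\lesssim\frac1{dm\iota}\wedge\frac1{dmb_K^2}\lesssim1\wedge\nu.\tag{8.4}$$

In particular $\mathcal E(\zeta)\lesssim1$. It remains to show $\mathbb E|\mu_\zeta-1|^2\lesssim(w+K)\nu$ when $w\nu$ is below a small constant.

*Step 3: all windows are found.* Let $\mathcal G$ be the event that $N_k\le b_k^2/8$ for $1\le k\le K$. By (8.3) and Markov's inequality,

$$\mathbb P(\mathcal G^c)\le K(Cw\nu)^{2w}\lesssim K\nu.$$

If $N_K\le b_K^2/8$, then $V\le4/3$. On the other hand,

$$\mathbb E\big[V;\,N_K>b_K^2/8\big]\lesssim\mathbb E\big[(1+N_K/\iota)N_K^2\big]/b_K^4\lesssim w\nu.$$

Thus $\mathbb E[|\mu_\zeta-1|^2;\mathcal G^c]\lesssim(w+K)\nu$.

On $\mathcal G$ we have $\|M^{(2)}_{kk}-\Phi_k\Phi_k^*\|\le b_k^2/4$, so

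$$\tfrac34b_k^2\le\|M^{(2)}_{kk}\|=\|a_k^*M^{(2)}_{kk}\|\le|\kappa_k|b_k+\tfrac14b_k^2.$$

Hence $|\kappa_k|\ge b_k/2$ for all $k\le K$. Also $\hat b_K^2\le\frac54b_K^2$ and $|\mu_\zeta|\lesssim1$ on $\mathcal G$.

*Step 4: the chain.* Condition on the first two batches, and suppose that $\mathcal G$ holds. For each of the $2K$ pairs $(k,l)$ occurring in (3.4), put

$$\delta_{kl}=\frac{a_k^*M^{(3)}_{kl}a_l}{\kappa_k\overline{\kappa_l}}-1.$$

Then $\hat\kappa_K/\kappa_K=\prod(1+\delta_{kl})^{\pm1}$, with the plus sign for numerators. Each $\delta_{kl}$ has conditional mean at most $4\Delta$ in modulus. We claim that for all coefficients $t_{kl}$,

$$\operatorname{Var}\Big(\sum t_{kl}\delta_{kl}\Big)\lesssim\nu\sum|t_{kl}|^2.\tag{8.5}$$

Consider one row of the third batch and condition on its block $J_3$. Its contribution is $\sum t_{kl}\,\hat\phi_1^{\,T}G_{kl}\overline{\hat\phi_2}$, where $G_{kl}$ is supported on $W_k\times W_l$ and $\|G_{kl}\|_F\le8/(b_kb_l)$. These supports are disjoint, and each window occurs at most twice on each side.

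Expand $\hat\phi_r=\phi+\xi_r$ and apply (8.2) to each $\xi_r$.

- The term with both $\xi_1$ and $\xi_2$ has second moment $\lesssim\sum|t_{kl}|^2/(m^2b_K^4)$.
- Each term with one $\xi_r$ has second moment $\lesssim\sum|t_{kl}|^2/(mb_K^2)$.
- The remaining term has squared modulus $\lesssim(\sum|t_{kl}|)^2\le2K\sum|t_{kl}|^2$.

Averaging over the batch and using (8.1) proves (8.5).

Let $\Xi=|\sum\pm\delta_{kl}|+(\sum|\delta_{kl}|^2)^{1/2}$. By (8.5), its conditional second moment is $\lesssim K\nu+K^2\Delta^2$. If $\Xi$ is below a small absolute constant, taking logarithms gives $|\hat\kappa_K/\kappa_K-1|\le C\Xi\le1/2$. Then $|\hat\kappa_K|\ge b_K/4\ge\hat b_K/8$, so (3.5) applies and

$$|\mu_\zeta-1|\lesssim\Xi+\Delta.$$

If $\Xi$ is not that small, the same bound holds because $|\mu_\zeta|\lesssim1$. Taking expectations,

$$\mathbb E\big[|\mu_\zeta-1|^2;\mathcal G\big]\lesssim K\nu+K^2/d\lesssim K\nu.\qquad■$$

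### 8.3. Proof of Lemma 8

Let $\varphi$ be the density of $\bar\xi$ modulo $2\pi$. Then $h(t)$ is proportional to $\varphi(z-t)\prod_jp(y_j'-t)$, and

$$-(\log h)'(\vartheta)=\frac{\varphi'}\varphi(\bar\xi)+\sum_j\frac{p'}p(\eta_j').$$

The first term is a conditional expectation of $-(n+1)\bar\xi$. The others are i.i.d. and centered. They have bounded fourth moments, since $p\ge1/2$ and the Hausdorff–Young inequality gives $\|p'\|_{L_4}\le(\sum_k|kc_k^\circ|^{4/3})^{3/4}\le C$. So the whole sum has fourth moment at most $Cn^2$.

The quantity $J=\int h'^2/h$ is the conditional second moment of this sum given $(z,y')$. Hence $\mathbb E_0J^2\le Cn^2$. Moreover $\sup h\le1+2\pi\int|h'|\le1+2\pi\sqrt J$. By Parseval's identity,

$$\sum_v\rho(v)\le\mathbb E_0\sup h\le C\sqrt n,\qquad\sum_vv^2\rho(v)\le\mathbb E_0[J\sup h]\le Cn^{3/2}.$$

For the last claim, put $a=48B(\log d)/U$. By (5.1), if $C_1\ge1/\delta$ then

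$$4Da\le\frac{\log d}{4\beta+1}\le\log(1+D).$$

By concavity of the logarithm, $e^{|k|a}\le(1+|k|)^{1/4}$ for $|k|\le D$. It follows that

$$|p(y\pm\mathrm ia)-1|\le\frac15\sum_{k\ge1}k^{-2}(1+k)^{1/4}\le\frac12,\qquad\int|p(y\pm\mathrm ia)-p(y)|^2dy\le Ca^2.$$

A complex number $x$ with $\operatorname{Re}x\ge1/2$ satisfies $|x|\le\operatorname{Re}x+(\operatorname{Im}x)^2$. Hence $\int|p(y\pm\mathrm ia)|dy\le1+Ca^2$. Also $\int|\varphi(z\pm\mathrm ia)|dz\le e^{(n+1)a^2/2}$.

Now use $|\hat h|\le1$, and shift the contour in $t$ by $\mathrm ia\operatorname{sign}(v)$. The integrand is entire and periodic, so

$$\rho(v)\le\mathbb E_0|\hat h(v)|=\iint\Big|\int\varphi(z-t)\prod_jp(y_j'-t)\,e^{\mathrm ivt}dt\Big|\,dz\,dy'\le e^{-a|v|+Cna^2}.$$

If $|v|\ge U/(16B)$, then $a|v|\ge3\log d$. By (5.1), $Cna^2\le\log d$ for large $C_1$. Thus $\rho(v)\le d^{-2}$. ■

### 8.4. Proof of Lemma 9

We first show that any mixture $\mathcal L$ of the $\mathcal L_H$ is rarely small. Under $P_0$, let $Y_q=\prod_jq(y_j-\vartheta)$, whose arguments are i.i.d. uniform. By (5.3), $\mathcal L_H\ge\frac12\mathbb E_0[Y_q\mid O]$. The function $x\mapsto(\frac14-x)_+^2$ is convex and nonincreasing, so

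$$P_0(\mathcal L<\tfrac18)\le64\,\mathbb E_0(\tfrac14-\mathcal L)_+^2\le4\sup_qP_0(Y_q<\tfrac12).$$

We have $\sup|q-1|\le C/U$, $\int(q-1)=0$ and $\int(q-1)^2\le CU^{-3}$. With $t=\sqrt U$, Taylor's formula gives $\int q^{-t}\le1+CU^{-2}$. By Markov's inequality and (5.1),

$$P_0(\mathcal L<\tfrac18)\le4\cdot2^{-\sqrt U}(1+CU^{-2})^n\le Cd^{-4}.\tag{8.6}$$

Now give $H$ an arbitrary prior. Let $\pi_\pm$ be the probabilities of $\varsigma=\pm1$, let $\mathcal L_\pm$ be the two conditional mixtures, and let $\mathcal L=\pi_+\mathcal L_++\pi_-\mathcal L_-$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence,

$$I(\varsigma;O)\le\mathbb E_0\sum_\pm\pi_\pm\frac{(\mathcal L_\pm-\mathcal L)^2}{\mathcal L}.$$

The integrand is at most $\mathcal L_++\mathcal L_-$, and $\|\mathcal L_\pm\|_2^2\le2$ by (5.4). By (8.6) and the Cauchy–Schwarz inequality, the event $\{\mathcal L<1/8\}$ contributes at most $Cd^{-2}$. Orthogonality then gives

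$$I(\varsigma;O)\le8\sum_a\|\Psi_a\|_2^2\sum_\pm\pi_\pm\big(\mathbb E[\varsigma_a\mid\varsigma=\pm1]-\mathbb E\varsigma_a\big)^2+\frac C{d^2}.$$

By Pinsker's inequality, the inner sum is at most $2I(\varsigma;\varsigma_a)$. Therefore

$$I(\varsigma;O)\le I(\varsigma;E_1)+Cd^{-2}\qquad\text{for every prior on }H.\tag{8.7}$$

Finally, replace $O_1,\dots,O_d$ by $E_1,\dots,E_d$ one at a time, with all of them conditionally independent given $H$. Conditioning on the other $d-1$ observations only changes the prior on $H$. By the chain rule and (8.7), each replacement lowers the information by at most $Cd^{-2}$. ■

### 8.5. Proof of Lemma 10

Put $\lambda=dn^{5/2}U^{-4\beta}=(R_1/U)^{4\beta}\le1/C_1$. The condition $R_1<R_2$ means $R_1<n$, so $d\le n^{4\beta}$ and $U\le CC_1n^2$. We also have

$$\lambda n/U^2\le C_1^{-2}n^{-\tau/(2\beta)}.\tag{8.8}$$

To check this, write $\alpha_1=2\beta-5/2$ and note that $(R_1/\sqrt n)^{4\beta}=d/n^{\alpha_1}$. If $d\le n^{\alpha_1-\tau}$, then $\lambda\le n^{-\tau}$ and $n/U^2\le C_1^{-2}$. If $d\ge n^{\alpha_1+\tau}$, use $U\ge C_1R_1$. In the remaining case, use $U\ge C_1n^{\tau+1/2}$.

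By (5.4), the probability that some drawn index is long or has order at least three is at most

$$C/d+C\lambda nU^{2-2\beta}\le C/d+C\lambda.$$

We exclude this event. Every drawn index now has order one or two, since the nonzero indices of order zero are long.

*The graph.* Take the integers $|k|>D$ as vertices. A drawn index of order two, with nonzero entries $k,k'$, creates the edge $\{k,-k'\}$ and its mirror image $\{-k,k'\}$. A step along either edge has the form $k\to k-v-\ell U$, where the label $(v,\ell)$ is, up to a common sign, the offset and first entry of the index.

A prescribed step with a prescribed label can come from at most $2n^2$ indices. So the probability that distinct draws produce a walk from $k_0$ with labels $(v_1,\ell_1),\dots,(v_r,\ell_r)$ is at most

$$\frac{|c_{k_0}|^2}{|c_{D+1}|^2}\prod_{t=1}^r32dn^2|c_{D+1}|^4\rho(v_t)\le\frac{|c_{k_0}|^2}{|c_{D+1}|^2}\prod_{t=1}^r\frac{C\lambda\rho(v_t)}{\sqrt n}.\tag{8.9}$$

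The prefactor is at most one, and its sum over $k_0$ is at most $CU$. By Lemma 8, each factor in the product sums over its label to at most $C\lambda$, which is at most $1/2$ for large $C_1$.

*No component equals its mirror image.* Otherwise, take a shortest path from some vertex to its negative. Its steps come from distinct draws. Indeed, if it used an edge and a distinct mirror edge, it would contain two different pairs of opposite vertices, and a shorter such path would exist.

The labels determine the starting point, through $2k_0=\sum_t(v_t+\ell_tU)$. By (8.9), such a path exists with probability at most $\sum_{r\ge1}(C\lambda)^r\le2C\lambda$. We exclude this event. An edge and its mirror image now lie in different components, so every simple path uses distinct draws.

*No simple path has $\sum_t|v_t|\ge U/8$.* In a path of $r$ steps, those with $|v_t|<U/(16r)$ contribute less than $U/16$. Every step has $|v_t|<U/(16B)$. So such a path would need at least $B$ steps with $|v_t|\ge U/(16r)$.

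By Lemma 8, the factor in (8.9) summed over these labels is at most $Cr^2\lambda n/U^2$. The probability of such a path is therefore at most

$$CU\sum_{r\ge B}\binom rB2^{-(r-B)}\Big(\frac{Cr^2\lambda n}{U^2}\Big)^B\le C'U\Big(\frac{\lambda n}{U^2}\Big)^B\le\frac{C''}{C_1},$$

by (8.8) and $B\ge4\beta/\tau$. We exclude this event too.

*The map $\chi$.* Call a component *deep* if it has a vertex at distance at least $3U/8$ from $U\mathbb Z$. A step changes this distance by at most $|v|$. Hence all vertices of a deep component are at distance more than $U/4$ from $U\mathbb Z$.

Deep components come in pairs of distinct mirror images. On one member of each pair put $\chi(k)=\lfloor k/U\rfloor$, and on the other put $\chi(k)=\lceil k/U\rceil$. On all other components, let $\chi(k)$ be the integer nearest to $k/U$.

The map $\chi$ is odd. Every vertex is at distance more than $U/8$ from the discontinuities of the rounding rule used on its component, while every offset is smaller than $U/8$ in modulus.

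For a drawn index of order two, the vertices $k$ and $-k'=k-v_e-\ell U$ lie in one component. Hence $\chi(-k')=\chi(k)-\ell$, that is, $\chi(k)+\chi(k')=\ell$. For a drawn index of order one, $k=\ell U+v_e$ lies within $U/8$ of $\ell U$. Its component is not deep, so $\chi(k)=\ell$. ■
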